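# Multipopulation Aggregative Games: A Short Convergence Proof via One Energy Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the convergence theorem of Kebriaei, Sadati-Savadkoohi, Shokri, and Grammatico for multipopulation aggregative games. Suppose that the strategy sets are compact subsets of Euclidean space, the best responses are nonexpansive, the communication matrices are doubly stochastic with uniformly positive edge weights and self-loops, the graphs are jointly connected over windows of fixed length, and the step sizes are square-summable but not summable. Then all local estimates converge to one fixed point of the aggregation mapping. The proof combines an exact energy identity with the Cauchy–Schwarz inequality along a path. It needs no products of stochastic matrices, no recursion for the average estimate, and no theorem on inexact fixed-point iterations. For Lipschitz costs, uniformly bounded strategies, and balanced weights and populations, the limit is an ε-Nash equilibrium with ε inversely proportional to the number of agents.**

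***Index Terms*—Aggregative games, consensus, Krasnoselskij–Mann iteration, nonexpansive mappings, time-varying graphs.**

## I. Introduction

In an aggregative game, each agent is affected by the others only through an average of their strategies. An equilibrium can be sought with a central coordinator that broadcasts an estimate of this average [1], or by communication among the agents [2]. Kebriaei *et al.* [3] proposed an intermediate scheme. Each population of agents has a population coordinator (PC), and only the PCs communicate. Their main result [3, Th. 2] is that, for nonexpansive best responses and suitable networks and step sizes, the estimates of the PCs converge to a common fixed point of the aggregation mapping.

The closest existing proofs have two stages. The first bounds the disagreement among the estimates. In [3], it uses the geometric convergence of products of stochastic matrices [4], followed by estimates of convolution sums. The second treats the average estimate as a Krasnoselskij–Mann (KM) iteration with summable errors, for which [3] invokes [5]. Li and Xie [6] earlier used the same division for a closely related iteration in Hilbert space, under a bounded-displacement assumption. Quadratic Lyapunov functions offer another route to the first stage. Nedić *et al.* [7] derive contraction over a time window from a variance identity and a sorting argument. For gradient tracking, Alghunaim [8] turns an assumed window contraction into a one-step Lyapunov identity.

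In this article, we dispense with the division into stages. Each new estimate is a weighted mean of old estimates and a local best response. The energy identity for this mean controls the distance from each *new* estimate to the *old* estimates of its neighbors. These pairs are the edges of a connected graph in space and time, so they control all the disagreement in a window. The only term of unfavorable sign is at most a multiple of the step size times that disagreement, and completing a square absorbs it. Our contributions are as follows.

1) We prove [3, Th. 2] in full from a single inequality, (10), which yields boundedness, consensus, and convergence together. The whole proof consists of Lemmas 1 and 2 and Section IV-B.
2) We do not require monotone step sizes, and we use compactness of the strategy sets only to find a fixed point.
3) For completeness, we also recover the consensus and ε-Nash theorems [3, Ths. 1 and 3] under their respective hypotheses.

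The ingredients have precedents. Lemma 1 is a relative of the variance identity [7, Lemma 1] and of the usual Hilbert-space identity for KM steps. Lemma 2 is the classical path argument for Poincaré inequalities [9]. Absorbing a linear term into a dissipation term is familiar from penalty methods [10], and the final subsequence argument is the standard quasi-Fejér one [11]. The simplification comes from combining them on the space-time graph of the actual iterates. No result of [1]–[12] is used in our proofs.

Section II describes the game and Section III the algorithm. Section IV contains the proofs, and Section V gives an example.

*Notation:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. A mapping is nonexpansive if it is 1-Lipschitz. Superscripts $j,k,m,N$ are time indices, starting from 1. Sums over $p$ and $q$ range over all populations.

## II. Multipopulation Aggregative Game Setup

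Let $\mathcal P=\{1,\dots,P\}$ index the populations. Population $p$ has a set $\mathcal I_p$ of $I_p$ agents, and $I=\sum_p I_p$. Agent $i\in\mathcal I_p$ chooses $u_{p,i}$ in a nonempty compact convex set $\mathcal U_{p,i}\subset\mathbb R^n$ and pays $J_{p,i}(u_{p,i},\sigma(\boldsymbol u))$, where

$$\sigma(\boldsymbol u)=\frac1P\sum_p\sum_{i\in\mathcal I_p}\delta_{p,i}u_{p,i},\qquad \delta_{p,i}\ge0,\quad \sum_{i\in\mathcal I_p}\delta_{p,i}=1. \tag{1}$$

*Definition 1:* A feasible profile $\boldsymbol u^\star$ is a multipopulation ε-Nash equilibrium if, for all $p$, $i\in\mathcal I_p$, and $y\in\mathcal U_{p,i}$,

$$J_{p,i}\big(u^\star_{p,i},\sigma(\boldsymbol u^\star)\big)\le\varepsilon+J_{p,i}\Big(y,\ \sigma(\boldsymbol u^\star)+\tfrac{\delta_{p,i}}{P}(y-u^\star_{p,i})\Big). \tag{2}$$

□

At time $k$, the PCs communicate over a directed graph $(\mathcal P,\mathcal E^k)$, where $(p,q)\in\mathcal E^k$ means that $p$ hears $q$. Every self-loop $(p,p)$ belongs to $\mathcal E^k$.

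## III. Hierarchical Equilibrium Seeking

### A. Best Responses and Aggregation

Given a signal $z\in\mathbb R^n$, each agent selects a best response

$$u^{\rm br}_{p,i}(z)\in\operatorname*{arg\,min}_{y\in\mathcal U_{p,i}}J_{p,i}(y,z). \tag{3}$$

The local and global aggregation mappings are

$$\Lambda_p(z)=\sum_{i\in\mathcal I_p}\delta_{p,i}u^{\rm br}_{p,i}(z),\qquad \Lambda(z)=\frac1P\sum_p\Lambda_p(z). \tag{4}$$

Their ranges are bounded, since the strategy sets are compact.

### B. The Iteration

Algorithm 1 of [3] starts from arbitrary estimates $z_p^1\in\mathbb R^n$. At time $k$, PC $p$ broadcasts $z_p^k$, collects the responses $u^k_{p,i}=u^{\rm br}_{p,i}(z^k_p)$, and sets

$$z_p^{k+1}=(1-\alpha^k)\sum_q w^k_{p,q}z_q^k+\alpha^k\Lambda_p(z_p^k). \tag{5}$$

Here $\alpha^k\in(0,1)$ is the step size, and $w^k_{p,q}=0$ for $(p,q)\notin\mathcal E^k$.

## IV. Convergence Analysis

We first prove two lemmas and note that they imply consensus. We then prove the main theorem directly from the lemmas, and finally relate its limit to the game.

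### A. Energy Identity and Consensus

*Assumption 1:* $\sum_k\alpha^k=\infty$ and $\sum_k(\alpha^k)^2<\infty$. □

*Assumption 2:* Each matrix $(w^k_{p,q})$ is doubly stochastic. There is $\eta\in(0,1)$ such that $w^k_{p,q}\ge\eta$ for all $k$ and all $(p,q)\in\mathcal E^k$. □

*Assumption 3:* There is $K\ge1$ such that, for every $k$, the graph $(\mathcal P,\mathcal E^k\cup\dots\cup\mathcal E^{k+K-1})$ is connected when directions are ignored. □

For a reference point $x\in\mathbb R^n$, put $g_p(x)=\Lambda_p(x)-x$. Define the energy, the dissipation, and the residual by

$$\begin{aligned}
V^k(x)&=\sum_p\|z_p^k-x\|^2,\\
S^k&=(1-\alpha^k)\sum_{p,q}w^k_{p,q}\|z_p^{k+1}-z_q^k\|^2,\\
R^k(x)&=\sum_p\|z_p^{k+1}-\Lambda_p(z_p^k)+g_p(x)\|^2 .
\end{aligned}\tag{6}$$

We omit the argument $x$ when it is clear.

*Lemma 1:* Let Assumption 2 hold. For all $x$ and $k$,

$$V^{k+1}+S^k+\alpha^kR^k=(1-\alpha^k)V^k+\alpha^k\sum_p\|\Lambda_p(z_p^k)-\Lambda_p(x)\|^2+2\alpha^k\sum_p\langle g_p,z_p^{k+1}-x\rangle. \tag{7}$$

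□

*Proof:* Write $v_q=z_q^k-x$, $v_p^+=z_p^{k+1}-x$, and $h_p=\Lambda_p(z_p^k)-\Lambda_p(x)$. Since the rows sum to one, (5) reads

$$(1-\alpha^k)\sum_qw^k_{p,q}(v_p^+-v_q)+\alpha^k(v_p^+-h_p)=\alpha^kg_p .$$

Take the inner product with $2v_p^+$ and use $2\langle a,a-b\rangle=\|a\|^2+\|a-b\|^2-\|b\|^2$. This gives

$$\|v_p^+\|^2+(1-\alpha^k)\sum_qw^k_{p,q}\big(\|v_p^+-v_q\|^2-\|v_q\|^2\big)+\alpha^k\big(\|v_p^+-h_p\|^2-\|h_p\|^2\big)=2\alpha^k\langle g_p,v_p^+\rangle .$$

Sum over $p$. Since the columns sum to one and $v_p^+-h_p=z_p^{k+1}-\Lambda_p(z_p^k)+g_p$, the result is (7). ■

Next, let $D^k$ be the diameter of all the estimates in a window, and let $a^k$ be the sum of its step sizes:

$$D^k=\max_{p,q\in\mathcal P,\ \ k\le j,m\le k+K}\|z_p^j-z_q^m\|,\qquad a^k=\sum_{j=k}^{k+K-1}\alpha^j .$$

Since $\alpha^k\to0$, we have $\bar\alpha:=\max_k\alpha^k<1$. Set $\gamma=\eta(1-\bar\alpha)/\big(2P(K+1)\big)$.

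*Lemma 2:* Let Assumptions 1–3 hold. For all $k$,

$$2\gamma\,(D^k)^2\le\sum_{j=k}^{k+K-1}S^j. \tag{8}$$

□

*Proof:* Form an undirected graph on the $P(K+1)$ vertices $(p,j)$ with $k\le j\le k+K$, joining $(p,j+1)$ to $(q,j)$ whenever $(p,q)\in\mathcal E^j$. The self-loops connect all vertices with the same $p$, so the graph is connected by Assumption 3. Any two vertices are therefore joined by a simple path, which has fewer than $P(K+1)$ edges. The triangle and Cauchy–Schwarz inequalities along such a path give

$$(D^k)^2\le P(K+1)\sum_{j=k}^{k+K-1}\sum_{(p,q)\in\mathcal E^j}\|z_p^{j+1}-z_q^j\|^2 .$$

Each squared distance on the right appears in $S^j$ with weight at least $\eta(1-\bar\alpha)$. ■

The next theorem is [3, Th. 1]. We do not need it for the main result, and include it because it holds without nonexpansiveness.

*Theorem 1:* Let Assumptions 1–3 hold, and put $\bar z^k=\frac1P\sum_pz_p^k$. Then $\max_p\|z_p^k-\bar z^k\|\to0$. □

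*Proof:* A ball containing the initial estimates and the ranges of all $\Lambda_p$ contains every iterate, by (5). For $x$ in this ball, (7) gives $V^{j+1}+S^j\le V^j+C\alpha^j$, with $C$ independent of $x$ and $j$. Let $U^k=\min_xV^k(x)=V^k(\bar z^k)$, so that $U^k\le P(D^k)^2$. Summing over a window with $x=\bar z^k$ and using (8), we get

$$U^{k+K}\le(1-2\gamma/P)\,U^k+Ca^k .$$

Since $(U^k)$ is bounded and $a^k\to0$, taking upper limits shows that $U^k\to0$. ■

### B. Convergence to a Fixed Point of the Aggregation Mapping

*Assumption 4:* Every $u^{\rm br}_{p,i}$ is nonexpansive. □

The following theorem contains [3, Th. 2], whose hypotheses include Assumptions 1–4.

*Theorem 2:* Let Assumptions 1–4 hold. There is a fixed point $z^\star$ of $\Lambda$ such that $z_p^k\to z^\star$ for every $p$. Moreover, $u^k_{p,i}\to u^{\rm br}_{p,i}(z^\star)$ for every agent. □

*Proof:* The mappings $\Lambda_p$ and $\Lambda$ are convex combinations of nonexpansive mappings, hence nonexpansive. For $t\in(0,1)$, the contraction $t\Lambda$ has a fixed point. These points are bounded because $\Lambda$ is bounded, and any cluster point as $t\uparrow1$ is fixed by $\Lambda$.

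Let $x$ be any fixed point of $\Lambda$, so that $\sum_pg_p=0$, and put $G=\sum_p\|g_p\|$. For $k\le j<k+K$,

$$\sum_p\langle g_p,z_p^{j+1}-x\rangle=\sum_p\langle g_p,z_p^{j+1}-z_1^k\rangle\le GD^k .$$

By nonexpansiveness, the first two terms on the right of (7), taken at time $j$, add up to at most $V^j$. Hence

$$V^{j+1}+S^j+\alpha^jR^j\le V^j+2G\alpha^jD^k. \tag{9}$$

Sum (9) over $k\le j<k+K$, keep only the first residual, and apply (8) and $2Ga^kD^k\le\gamma(D^k)^2+G^2(a^k)^2/\gamma$. With $E^k=V^k+\dots+V^{k+K-1}$, we have $V^{k+K}-V^k=E^{k+1}-E^k$, so

$$\boxed{\,E^{k+1}+\gamma(D^k)^2+\alpha^kR^k\le E^k+\frac{G^2}{\gamma}(a^k)^2 .\,} \tag{10}$$

By Cauchy–Schwarz, $\tau^k:=\sum_{j\ge k}(a^j)^2\le K^2\sum_{j\ge k}(\alpha^j)^2$, so $\tau^k$ is finite and tends to zero. Telescoping (10) gives, for $N>k$,

$$E^N+\sum_{j=k}^{N-1}\big(\gamma(D^j)^2+\alpha^jR^j\big)\le E^k+\frac{G^2}{\gamma}\tau^k. \tag{11}$$

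Taking $k=1$ shows that the iterates are bounded and that $D^j\to0$. It also shows that $\liminf_jR^j=0$, because $\sum_j\alpha^j=\infty$. Choose a subsequence of times $k$ along which $R^k\to0$ and $z_1^k$ converges to some $z^\star$. Since $D^k\to0$, all of $z_p^k,\dots,z_p^{k+K}$ tend to $z^\star$ along this subsequence, for every $p$. Passing to the limit in the definition of $R^k$ gives

$$z^\star-\Lambda_p(z^\star)+g_p=0\qquad\text{for all }p .$$

Averaging over $p$ yields $\Lambda(z^\star)=z^\star$.

We may therefore apply (11) with $x=z^\star$. For every $k$,

$$\limsup_{N\to\infty}E^N(z^\star)\le E^k(z^\star)+G(z^\star)^2\,\tau^k/\gamma .$$

The right side tends to zero along the subsequence. Thus $E^N(z^\star)\to0$, and so $z_p^N\to z^\star$ for every $p$. The strategies converge by continuity of the best responses. ■

*Remark 1:* Boundedness of $\Lambda$ was used only in the first paragraph of the proof. Under Assumptions 1–3, iteration (5) therefore converges to a common fixed point of $\Lambda$ for any nonexpansive mappings $\Lambda_p:\mathbb R^n\to\mathbb R^n$ whose average $\Lambda$ has a fixed point. The subsequence step uses finite dimension, so we make no claim about the Hilbert-space setting of [6]. □

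### C. Multipopulation ε-Nash Equilibrium Analysis

It remains to interpret the limit. The argument is the standard comparison of Wardrop and Nash equilibria; see [12, Prop. 2].

*Assumption 5:* There are constants $\ell,B,c,d>0$, independent of $P$ and $I$, such that, for all $p$ and $i\in\mathcal I_p$:

1) $J_{p,i}(y,\cdot)$ is $\ell$-Lipschitz and $\|y\|\le B$ for all $y\in\mathcal U_{p,i}$;
2) $\delta_{p,i}\le c/I_p$ and $I_p\ge dI/P$. □

These conditions are taken from [3, Assumptions 4–6], except for the uniform bound $B$, which is used in the proof of [3, Th. 3].

*Theorem 3:* Let Assumption 5 hold, and let $z^\star=\Lambda(z^\star)$. Then the strategies $u^\star_{p,i}=u^{\rm br}_{p,i}(z^\star)$ form a multipopulation ε-Nash equilibrium with

$$\varepsilon=\frac{2B\ell c}{dI}. \tag{12}$$

In particular, under Assumptions 1–5, the strategies generated by the algorithm converge to such an equilibrium. □

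*Proof:* We have $\sigma(\boldsymbol u^\star)=\Lambda(z^\star)=z^\star$. A deviation of agent $(p,i)$ to $y\in\mathcal U_{p,i}$ changes the aggregate by $\Delta=\delta_{p,i}(y-u^\star_{p,i})/P$, and $\|\Delta\|\le2Bc/(PI_p)\le2Bc/(dI)$. Hence

$$J_{p,i}(u^\star_{p,i},z^\star)\le J_{p,i}(y,z^\star)\le J_{p,i}(y,z^\star+\Delta)+\varepsilon,$$

which is (2). The last statement follows from Theorem 2. ■

*Remark 2:* The bound printed in [3, eq. (22)] is $4B\ell cd/I$. Since the hypothesis there gives $1/(PI_p)\le1/(dI)$, the factor $d$ belongs in the denominator. This does not affect the order $1/I$ asserted in [3, Th. 3], and (12) is half the corrected bound. □

## V. Illustrative Example: Two Populations With Opposite Preferences

A small example explains the error term in (10). Let $P=2$, $n=K=1$, and $w^k_{p,q}=1/2$, and let every strategy set be $[-1,1]$. Agents in the first population pay $(u-1)^2$, and those in the second pay $(u+1)^2$. Then $\Lambda_1\equiv1$ and $\Lambda_2\equiv-1$. The only fixed point of $\Lambda$ is $0$, and neither local mapping fixes it.

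Starting from $z_1^1=z_2^1=0$, iteration (5) gives $z_1^{k+1}=\alpha^k$ and $z_2^{k+1}=-\alpha^k$. Thus $E^1(0)=0$ and $D^k\ge2\alpha^k$, so

$$E^{N+1}(0)-E^1(0)+\gamma\sum_{k=1}^N(D^k)^2\ge4\gamma\sum_{k=1}^N(\alpha^k)^2 .$$

The error term in (10) therefore cannot be dropped, even when the algorithm starts at the solution. By contrast, if $x$ is fixed by every $\Lambda_p$, then $G=0$ and the error term vanishes.
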